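# Competition in prices and resources between network slice tenants: a tight price of anarchy under log-concave demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a market in which Network Slice Tenants (NSTs) bid for the capacity of each cell under proportional sharing and, at the same time, set a service price in each cell. The bids are either limited by fixed shares or paid in money. User utility is logarithmic in the resources received and linear in the price. Choice probabilities are smooth and log-concave, and may differ between cells and between NSTs.

We prove that a pure Nash equilibrium exists. When users are free not to subscribe, every pure equilibrium attains at least a fraction $1/(e-1)\approx0.58$ of the optimal social surplus, and this constant is the best possible. With paid bids, the optimum is unrestricted. With shares, it ranges over the allocations that the NSTs can afford at the equilibrium cell prices, which include static slicing. Thus oligopoly, congestion and strategic bidding together have the same worst case as a single monopolist. When all users subscribe, selfish NSTs divide their shares exactly according to the share-constrained proportionally fair rule. With frozen prices, in contrast, the loss in surplus can be arbitrarily large.

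## I. Introduction

Network slicing allows several operators to serve their customers over one radio network. An Infrastructure Provider (InP) runs the network, and the operators, acting as NSTs, request resources where they need them. A widely studied way of handling these requests is to let each NST place a weight on each cell and to divide the cell in proportion to the weights.

An NST then takes part in two markets: it competes for resources upstream and for subscribers downstream. Guijarro, Vidal and Pla [1] modeled both interactions in one game, with logit users and a fixed common service price. They proposed a solution for the equilibrium weights and left the price of anarchy as an open question.

We study this question when the NSTs also choose their prices. Three sources of inefficiency now interact. NSTs distort their weights because they anticipate their effect on the cost of resources. They charge markups, which exclude some users and send others to the wrong NST. And users ignore the congestion that they cause. Bounds for one market in isolation do not apply, since the value of a resource to an NST depends on which rival would otherwise hold it.

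We assume that prices may differ between cells, that utility is logarithmic in the resources and linear in the price, and that choice probabilities are smooth and log-concave (Assumption 1). The weights are either limited by shares or paid in money. Under these assumptions, we make the following contributions:

1. We characterize the pure Nash equilibria and prove that one exists, for any number of NSTs and of heterogeneous cells.
2. As our main result, we prove that the surplus lost at any pure equilibrium is at most $e-2$ times the NSTs' revenue. If users may decline the service, the price of anarchy is exactly $e-1$. The benchmark is the unrestricted optimum when weights are paid, and the best affordable allocation when they are limited by shares.
3. We show that, for given subscriptions, the distortion of the resource allocation is governed by the diversion of users to the no-subscription option. It vanishes when all users subscribe.
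4. For logit users who all subscribe, and weights limited by shares, we prove that the equilibrium is unique. We also show that freezing the prices can make the loss unbounded in this setting.

Section II reviews related work and Section III describes the model. Section IV analyzes the game. Section V compares the outcome with that of the fixed-price game, and Section VI concludes.

## II. Related work

As regards network slicing, the closest work is [1], whose system model we adopt. Its subscription model was tested against simulations with mobility in [2], again with fixed prices. Datar, Altman and Le Cadre [3] reduce a similar competition to a multi-resource Tullock contest and study the pricing of the resources.

In Caballero et al. [4], each slice has a fixed set of users and maximizes their utility. For logarithmic utilities, they bound the loss in network utility by 1. Their optimum, with equal user priorities, is the share-constrained proportionally fair (SCPF) allocation [5]. We find that revenue-maximizing NSTs reach this optimum exactly when all users subscribe.

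As regards resource procurement, Kelly's mechanism [6] has price of anarchy $4/3$ when each bidder has a concave value for its own allocation, as shown by Johari and Tsitsiklis [7]. We use their linearization inequality in one step of our main proof.

As regards service competition, Acemoglu and Ozdaglar [8] give tight efficiency bounds for congested markets with fixed capacities and identical users. When capacities are also chosen, equilibria can be arbitrarily inefficient in the models of [9] and [10]. Johari, Weintraub and Van Roy [11] study simultaneous investment and pricing, and observe that a firm controlling its price invests efficiently for the customers it serves. The same effect is present here. In these works, however, one firm's capacity does not come at the expense of another's.

Log-concavity as a route to price equilibria is due to Caplin and Nalebuff [12]. Uniqueness of the users' equilibrium in discrete choice with congestion is treated in [13]. For a monopolist with log-concave demand, the bound $e-2$ on the ratio of deadweight loss to profit is known; see the Cournot bounds of Anderson and Renault [14]. We prove that this constant survives differentiated price competition, congestion and strategic bidding. We know of no earlier bound on the social surplus of the combined market.

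## III. Model

Table 1 collects the main notation. Logarithms are natural, and we omit the superscript $(j)$ when a single cell is considered.

**Table 1. Summary of notation**

| Symbol | Meaning |
|---|---|
| $\mathcal B$, $\mathcal S$ | Sets of cells and of NSTs |
| $c^{(j)}$, $n^{(j)}$ | Capacity and mass of users of cell $j$ |
| $\omega_i^{(j)}$, $p_i^{(j)}$ | Weight and price of NST $i$ in cell $j$ |
| $W^{(j)}$ | Total weight in cell $j$ |
| $x_i^{(j)}$, $q_i^{(j)}$ | Fractions of the capacity and of the users obtained by NST $i$ |
| $n_i^{(j)}$, $N_i$ | Subscribers of NST $i$ in cell $j$ and in the network |
| $\varepsilon_i^{(j)}$, $d_i^{(j)}$ | Price sensitivity and diversion ratio |
| $\Pi$, $V$, $T$ | Total revenue, user surplus and social surplus |

### A. System model

There are finitely many cells and $S\ge2$ NSTs. Cell $j$ has capacity $c^{(j)}>0$ and a continuum of users of mass $n^{(j)}>0$. NST $i$ chooses weights $\omega_i^{(j)}>0$ and receives the fraction

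$$x_i^{(j)}=\frac{\omega_i^{(j)}}{W^{(j)}},\qquad W^{(j)}=\sum_{t\in\mathcal S}\omega_t^{(j)},$$

of cell $j$. The total $W^{(j)}$ therefore acts as the price of the cell. Each of the $n_i^{(j)}=n^{(j)}q_i^{(j)}$ subscribers of the NST receives resources $r_i^{(j)}=c^{(j)}x_i^{(j)}/n_i^{(j)}$.

We consider two regimes:

- In the **share regime** of [1], [4], weights are free but must satisfy $\sum_j\omega_i^{(j)}\le s_i$, where $s_i>0$ and $\sum_is_i=1$.
- In the **leasing regime**, which is Kelly's mechanism, weights are unrestricted and NST $i$ pays $\sum_j\omega_i^{(j)}$ to the InP.

### B. Economic model

NST $i$ charges a price $p_i^{(j)}\ge0$ in cell $j$. A user who subscribes to it obtains utility $v_i^{(j)}+\kappa_i$, where

$$v_i^{(j)}=\mu\log r_i^{(j)}-p_i^{(j)}.$$

We choose the monetary unit so that $\mu=1$. The taste vector $\kappa\in\mathbb R^S$ is random and integrable. Its components may be correlated, and its distribution may depend on the cell.

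A cell is *open* if its users may decline the service and obtain utility 0. It is *covered* if they all subscribe. The mean user surplus in an open cell is

$$G(v)=\mathbb E\max\{0,\;v_1+\kappa_1,\dots,v_S+\kappa_S\}.$$

In a covered cell the entry 0 is omitted. Let $D_i(v)$ be the probability that NST $i$ is the best option. The following is assumed throughout.

**Assumption 1.** In every cell, ties have probability zero for every $v$. Each $D_i$ is positive, continuously differentiable and log-concave on $\mathbb R^S$, with $\partial D_i/\partial v_i>0$.

In particular, $\nabla G=D$. Log-concavity of $D_i$ holds whenever $\kappa$ has a log-concave density, by Prékopa's theorem (see [12]). The assumption covers probit models with any nonsingular covariance. It also covers the logit model

$$D_i(v)=\frac{e^{\alpha(v_i+a_i)}}{1+\sum_te^{\alpha(v_t+a_t)}},\qquad\alpha>0,\tag{1}$$

where the 1 is omitted in a covered cell. The terms $a_i^{(j)}$ express local preferences for particular NSTs.

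Since the resources per user depend on the subscriptions, the latter must solve

$$q=D(v),\qquad v_i=\log\frac{c\,x_i}{n\,q_i}-p_i.\tag{2}$$

Let $\sigma=\sum_iq_i$ be the subscription ratio. At a solution of (2), with the weights held fixed, we define

$$\varepsilon_i=-\frac{\partial\log q_i}{\partial p_i},\qquad d_i=\frac{\partial\sigma/\partial p_i}{\partial q_i/\partial p_i}.$$

When NST $i$ raises its price and loses subscribers, the *diversion ratio* $d_i$ is the fraction of that loss which its rivals do not gain.

**Proposition 1.** *For all positive fractions $x$ and all prices $p$, system (2) has a unique solution, which is continuously differentiable in $(x,p)$. Moreover, $0<\varepsilon_i\le1$ and $0\le d_i\le1$, with $d_i=0$ in a covered cell.*

The proofs of all the propositions are in the Appendix.

For the logit model, with $\beta=\alpha/(1+\alpha)$, one obtains

$$\varepsilon_i=\beta\Big(1-\frac{(1-\beta)q_i}{1-\beta\sigma}\Big),\qquad d_i=\frac{1-\sigma}{1-\beta\sigma-(1-\beta)q_i}.\tag{3}$$

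In [1] the price enters the utility as $-\log p_i$. For a fixed common price, the two specifications differ only by a constant. With strategic prices the change is necessary. Under $-\log p_i$, the price elasticity would be $\varepsilon_i<1$, so every NST would always gain by raising its price.

## IV. Game model and analysis

The revenue of NST $i$ is $\Pi_i=\sum_jp_i^{(j)}n_i^{(j)}$. Its payoff is $\Pi_i$ in the share regime and $\Pi_i-\sum_j\omega_i^{(j)}$ in the leasing regime. The NSTs choose all their weights and prices simultaneously, and subscriptions then follow (2). By an equilibrium we mean a pure Nash equilibrium of this game.

**Proposition 2.** *A profile is an equilibrium if and only if, for all $i\in\mathcal S$ and $j\in\mathcal B$,*

$$p_i^{(j)}\varepsilon_i^{(j)}=1,\qquad\lambda_i\,\omega_i^{(j)}=n_i^{(j)}\big(1-d_i^{(j)}x_i^{(j)}\big).\tag{4}$$

*Here $\lambda_i=1$ in the leasing regime. In the share regime, $\lambda_i>0$ is such that $\sum_j\omega_i^{(j)}=s_i$.*

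The second condition has a simple interpretation. A higher weight improves the service of an NST relative to its rivals, and the NST can collect the value of this improvement from each subscriber through its price. A higher weight also raises the price of the cell for all NSTs alike. This second effect costs revenue only to the extent that users leave the market.

**Proposition 3.** *An equilibrium exists in both regimes.*

We now turn to efficiency. A *plan* specifies, in each cell, capacity fractions $\tilde x_i\ge0$ with $\sum_i\tilde x_i\le1$ and an assignment of the users to the available options. The assignment may depend on each user's tastes. Each NST's resources are divided equally among the users assigned to it. The *social surplus* $\tilde T$ of the plan is the total of $\log\tilde r_i+\kappa_i$ over all users served.

Payments are transfers, so the social surplus of a strategy profile is

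$$T=V+\Pi,\qquad V=\sum_jn^{(j)}G^{(j)}(v^{(j)}),\qquad\Pi=\sum_i\Pi_i.$$

In the leasing regime, every plan is *admissible*. In the share regime, the shares are property rights that a plan must respect. Given an equilibrium, we call a plan admissible if

$$\sum_jW^{(j)}\tilde x_i^{(j)}\le s_i,\qquad i\in\mathcal S.\tag{5}$$

Since $\sum_jW^{(j)}=1$, static slicing ($\tilde x_i^{(j)}=s_i$) is admissible with any assignment of the users.

The next two propositions are our main result.

**Proposition 4.** *In both regimes, every equilibrium and every admissible plan satisfy*

$$\tilde T\le T+(e-2)\,\Pi.\tag{6}$$

*If all cells are open, then $\tilde T\le(e-1)\,T$.*

**Proposition 5.** *In both regimes and for every $S\ge2$, there are instances satisfying Assumption 1, with one open cell, in which an equilibrium and an admissible plan have $\tilde T/T$ arbitrarily close to $e-1$.*

The bound is independent of the number of NSTs, the number of cells, the capacities and the shares.

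The main difficulty in the proof is that congestion protects markups. An NST may charge a high price even when its rivals are almost perfect substitutes, because users who leave it congest those rivals. A planner that also moves capacity faces no such obstacle. The monopoly argument therefore cannot be applied to each NST separately. Lemma 2 handles all NSTs at once, by taking the coordinatewise maximum of the market's linearized responses to the individual price cuts.

We next isolate the resource allocation, in the share regime. Given the equilibrium subscriptions, let $N_i=\sum_jn_i^{(j)}$, and let

$$b_i^{(j)}=s_i\,\frac{n_i^{(j)}}{N_i}$$

be the SCPF weights, which divide each share equally among the NST's subscribers. The network utility of [4], with equal user priorities, is

$$U(\tilde x)=\sum_{i,j}b_i^{(j)}\log\frac{c^{(j)}\tilde x_i^{(j)}}{n_i^{(j)}}.$$

It is maximized by $\hat x_i^{(j)}=b_i^{(j)}/\sum_tb_t^{(j)}$.

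**Proposition 6.** *Consider an equilibrium of the share regime, and let $\bar d=\max_{i,j}d_i^{(j)}$.*

1. *If all cells are covered, then $\omega=b$, so the equilibrium allocation maximizes $U$.*
2. *If $\bar d<1$, then $x_i^{(j)}\ge(1-\bar d)\,\hat x_i^{(j)}$ for all $i,j$, and*
$$U(\hat x)-U(x)\le\tfrac18\log^2(1-\bar d).$$

The slices of [4], which act on behalf of their users, satisfy the weight condition in (4) with $d_i^{(j)}$ replaced by 1. Competition for subscribers thus reduces the bidding distortion, and removes it in a covered market.

## V. Results and discussion

We now compare the share regime with the fixed-price game of [1].

### A. Homogeneous cells

Suppose that all cells have the same function $G$ and the same capacity per user. Merge them into one cell, and take an equilibrium of the merged network, which exists by Proposition 3. Use its prices in every cell, together with the weights

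$$\omega_i^{(j)}=s_i\,\frac{n^{(j)}}{\sum_kn^{(k)}}.\tag{7}$$

Every cell then has the same $x$, $q$, $\varepsilon$ and $d$ as the merged one, so (4) holds.

The weights (7) are those proposed in [1] for homogeneous cells. They are therefore part of an exact equilibrium under price competition, for every taste distribution allowed by Assumption 1. In this equilibrium each NST charges a single network-wide price.

### B. Heterogeneous cells

For covered logit cells, the equilibrium solves a convex program, similar in form to Shmyrev's program for Fisher markets [15].

**Proposition 7.** *In the share regime, let all cells be covered and follow (1), with a common $\alpha$ and arbitrary $a_i^{(j)}$. Then the equilibrium is unique. Its subscriptions minimize*

$$\Psi(q)=\sum_{i,j}n^{(j)}\Big[\tfrac1\alpha q_i^{(j)}\log q_i^{(j)}-\tfrac1\beta\log\big(1-q_i^{(j)}\big)-a_i^{(j)}q_i^{(j)}\Big]+\sum_iN_i\log\frac{N_i}{s_i}$$

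*over positive $q$ with $\sum_iq_i^{(j)}=1$ for all $j$. If the $a_i^{(j)}$ do not depend on $j$, then each NST charges a single price and the weights are (7).*

When preferences vary between cells, the freedom to set prices is essential for efficiency.

**Proposition 8.** *Let all prices be frozen at 1, so that the NSTs choose only their weights. With three NSTs of equal shares and two covered logit cells, there are instances and equilibria with $\Pi=2$ in which static slicing, with unchanged subscriptions, increases both $T$ and $U$ by arbitrarily large amounts.*

At a frozen price, an NST gains almost nothing from serving loyal subscribers well, so it moves its weight to contested cells. An NST that sets its price is paid for the quality it gives to every subscriber.

## VI. Conclusions

We have analyzed network slicing when the NSTs choose both weights and cell-specific prices. For logarithmic resource utility and choice probabilities satisfying Assumption 1, the outcome has the following properties:

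- A pure equilibrium exists, both with shares and with leasing.
- With open cells, the price of anarchy relative to admissible plans is exactly $e-1$.
- With shares and covered cells, the equilibrium weights are exactly SCPF. If in addition users are logit, the equilibrium is unique.
- With frozen prices, the efficiency guarantees can fail by an unbounded amount.

The constant $e-1$ is tight for the whole class of demands, and the worst case for logit demand alone may be smaller. We have not treated mixed equilibria, or heterogeneous networks in which each NST is required to charge one network-wide price.

## Appendix: Proofs

### A. Lemmas

Fix a cell. Vector inequalities are componentwise, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. With $z_i=\log(cx_i/n)-p_i$, system (2) becomes

$$F(v):=v+\log D(v)=z,\qquad q=D(v).\tag{8}$$

Let $\Lambda(v)$ be the Jacobian of $\log D$. Its off-diagonal entries are nonpositive, since improving one option cannot attract users to another. Also $\Lambda\mathbf 1\ge0$, since improving all NSTs equally takes no user away from any of them. In a covered cell, $\Lambda\mathbf 1=0$.

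**Lemma 1.**

1. *The matrix $M=(I+\Lambda)^{-1}$ exists and is nonnegative, and $M_{ii}<1$. Moreover $M\mathbf 1\le\mathbf 1$, with equality in a covered cell.*
2. *For each $z\in\mathbb R^S$, (8) has a unique solution $v(z)$, which is continuously differentiable with Jacobian $M$.*
3. *Each function $\log q_i(z)=z_i-v_i(z)$ is concave.*
4. *We have*
$$\varepsilon_i=1-M_{ii},\qquad\varepsilon_id_i=\sum_t\frac{\partial\log q_i}{\partial z_t}=1-(M\mathbf 1)_i.\tag{9}$$

*Proof.* 1) Suppose that $(I+\Lambda)y\ge0$ and that the smallest component $y_k$ of $y$ is negative. Then
$$((I+\Lambda)y)_k\le y_k\big(1+(\Lambda\mathbf 1)_k\big)<0,$$
a contradiction. So $(I+\Lambda)y\ge0$ implies $y\ge0$. Hence $I+\Lambda$ is invertible and $M\ge0$.

Next, $M\mathbf 1=\mathbf 1-M\Lambda\mathbf 1\le\mathbf 1$, with equality in a covered cell. If $M_{ii}=1$, row $i$ of $M$ would be $\mathbf e_i^\top$. Then $M(I+\Lambda)=I$ would give $\Lambda_{ii}=0$, contrary to Assumption 1.

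2) By Hadamard's theorem, a continuously differentiable map of $\mathbb R^S$ into itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Part 1 shows that this applies to $F$.

3) Each component of $F$ is concave. Hence, for $\xi\in[0,1]$,
$$F\big(\xi v(z)+(1-\xi)v(z')\big)\ge\xi z+(1-\xi)z'.$$
The map $v(\cdot)$ preserves order because $M\ge0$. Applying it to both sides shows that each $v_i$ is convex.

4) The Jacobian of $\log q(z)$ is $I-M$, which gives the first and last equalities in (9). Furthermore,
$$\nabla_z\Big[G(v(z))+\sum_tq_t(z)\Big]=M^\top q+(I-M)^\top q=q,$$
so the Jacobian of $q(z)$ is symmetric. Therefore $\partial\sigma/\partial z_i=\sum_t\partial q_i/\partial z_t$, which gives the remaining equality. ∎

**Lemma 2.** *Let $v\in\mathbb R^S$, $q=D(v)$ and $m_i=1/\varepsilon_i-1\ge0$. Then*

$$G(v+m)\le G(v)+\sum_iq_i\Big[(e-1)\,m_i+\tfrac13\Big].$$

*Proof.* All matrices are evaluated at $v$. For each NST $k$, put $h^k=M\mathbf e_k/\varepsilon_k\ge0$. From (9) and $\Lambda h^k=\mathbf e_k/\varepsilon_k-h^k$ we get

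$$h^k_k=m_k,\qquad(\Lambda h^k)_k=1,\qquad(\Lambda h^k)_i=-h^k_i\quad(i\ne k).$$

Define $h_i=\max_kh_i^k$ and $g=\Lambda h$. Then $h\ge m$.

Given $i$, choose $k$ with $h_i=h_i^k$. The vector $h-h^k$ is nonnegative and its $i$th component is zero. As the off-diagonal entries of $\Lambda$ are nonpositive, $g_i\le(\Lambda h^k)_i$. According to whether $k=i$ or $k\ne i$, we obtain

$$h_i=m_i\ \text{ and }\ g_i\le1,\qquad\text{or}\qquad g_i\le-h_i.\tag{10}$$

Since $h\ge0$, the subscription probability $\sum_iD_i(v+\xi h)$ is nondecreasing in $\xi$. Differentiating at $\xi=0$ gives $\sum_iq_ig_i\ge0$. Log-concavity gives $D_i(v+\xi h)\le q_ie^{\xi g_i}$. Since $G$ is nondecreasing and $\nabla G=D$,

$$G(v+m)-G(v)\le\int_0^1\sum_ih_iD_i(v+\xi h)\,d\xi\le\sum_iq_i\Big[h_i\int_0^1e^{\xi g_i}\,d\xi+\frac{g_i}3\Big].$$

The bracket is increasing in $g_i$. In the first case of (10), it is at most $(e-1)m_i+1/3$. In the second case, it is at most

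$$1-e^{-h_i}-\frac{h_i}3\le\frac{2-\log3}3<\frac13,$$

because the left side is maximized at $h_i=\log3$. ∎

### B. Proof of Proposition 1

The claims follow from Lemma 1, since $0\le M_{ii}\le(M\mathbf 1)_i\le1$ and $M_{ii}<1$.

For the logit model, $\Lambda=\alpha(I-\mathbf 1q^\top)$. Hence $M=(1-\beta)\big(I+\beta\mathbf 1q^\top/(1-\beta\sigma)\big)$, and (9) yields (3). ∎

### C. Proof of Proposition 2

Fix an NST $i$, a cell and the rivals' strategies. Let $A>0$ be the rivals' total weight in the cell, and let $y=\log\omega_i$. Then

$$z=z^0+(y-p_i)\,\mathbf e_i-\log(e^y+A)\,\mathbf 1$$

for a constant vector $z^0$. By Lemma 1, $\log q_i(z)$ is concave and is nondecreasing in the direction $\mathbf 1$. Since $-\log(e^y+A)$ is concave, $\log q_i$ is jointly concave in $(y,p_i)$.

Let $\pi=p_in_i$ be the revenue from the cell. For $p_i>0$, $\log\pi$ is also concave in $(y,p_i)$, and (9) gives

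$$\frac{\partial\log\pi}{\partial p_i}=\frac1{p_i}-\varepsilon_i,\qquad\frac{\partial\log\pi}{\partial y}=\eta:=\varepsilon_i(1-d_ix_i)\in(0,1].$$

*Necessity.* A zero price earns nothing in the cell, whereas a positive price earns a positive revenue. So equilibrium prices are interior, and $p_i\varepsilon_i=1$. The marginal revenue of weight is then $\pi\eta/\omega_i=n_i(1-d_ix_i)/\omega_i>0$. In the leasing regime it must equal 1. In the share regime it must be the same in all cells, and the share must be exhausted.

*Sufficiency.* Assume (4). Let $\pi'$ be the revenue from the cell after a deviation to any weight $\omega_i'$ and any price. The derivative of $\log\pi$ in the price vanishes, so concavity and $\eta\le1$ give

$$\pi'\le\pi\Big(\frac{\omega_i'}{\omega_i}\Big)^{\eta}\le\pi+\frac{\pi\eta}{\omega_i}\,(\omega_i'-\omega_i).\tag{11}$$

By (4), $\pi\eta/\omega_i=\lambda_i$ in every cell. Summing (11) over the cells shows that no deviation is profitable in either regime. ∎

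### D. Proof of Proposition 3

*A truncated problem.* Fix $0<\delta<1/(2S)$. Consider the compact convex set of pairs $(x,p)$ with $x_i^{(j)}\ge\delta$, $\sum_ix_i^{(j)}=1$ and $0\le p_i^{(j)}\le1/\delta$. For such a pair, compute $q$, $\varepsilon$ and $d$ from (2). Define weights $\omega>0$ by the second equation of (4), with $\lambda_i$ normalized as in Proposition 2. Map $(x,p)$ to the pair with components

$$\delta+(1-S\delta)\frac{\omega_i^{(j)}}{W^{(j)}},\qquad\min\Big\{\frac1\delta,\frac1{\varepsilon_i^{(j)}}\Big\}.$$

This is a continuous map of the set into itself, so it has a fixed point by Brouwer's theorem. We bound the fixed points uniformly. The constants $C_0,C_1,C_2$ below do not depend on $\delta$.

*The fractions stay away from zero.* In the leasing regime, $\lambda_iW^{(j)}\le n^{(j)}$. In the share regime, $W^{(j)}\le1$ and $\lambda_i\le\sum_kn^{(k)}/s_i$. So $\lambda_iW^{(j)}\le C_0$ in both cases.

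Fix a cell. If $x_i\le1/2$, the fixed-point equation gives $x_i\ge\omega_i/(2W)\ge nq_i/(4C_0)$. Otherwise $x_i\ge q_i/2$. Hence $q_i\le C_1x_i$.

Let $z'=z+p_i\mathbf e_i$, which corresponds to NST $i$ charging nothing. Concavity of $\log q_i$ and $p_i\varepsilon_i\le1$ give

$$q_i(z')\le e\,q_i\le eC_1x_i.\tag{12}$$

Therefore $v_i(z')=\log\big(cx_i/(nq_i(z'))\big)\ge-C_2$.

Both $z$ and $z'$ are at most $\log(c/n)\mathbf 1$. So $v(z)$ and $v(z')$ are at most the fixed vector $\bar v=v(\log(c/n)\mathbf 1)$. By the monotonicity of $D_i$,

$$q_i(z')=D_i(v(z'))\ge D_i(-C_2,\bar v_{-i})>0.$$

By (12), all $q_i$ and $x_i$ are bounded away from zero, uniformly in $\delta$.

*The prices stay bounded.* Since $q_i\le\Pr(v_i+\kappa_i\ge v_t+\kappa_t)$ for all $i,t$, the differences $v_t-v_i$ are bounded. In a covered cell, $\varepsilon_i$ depends only on these differences. In an open cell we also have $q_i\le\Pr(v_i+\kappa_i\ge0)$ and $v\le\bar v$, so $v$ itself is bounded.

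In both cases $\varepsilon_i$ is a positive continuous function evaluated on a fixed compact set, so it is bounded away from zero. The prices are therefore bounded, and $p_i\varepsilon_i=1$ for small $\delta$.

Finally, let $\delta\to0$ along a sequence for which the fixed points converge. The limit has positive weights, satisfies $x_i=\omega_i/W$ in each cell, and satisfies (4). By Proposition 2 it is an equilibrium. ∎

### E. Proof of Proposition 4

Fix a cell. By (4), the vector $m$ of Lemma 2 has $m_i=p_i-1$, so $v_i+m_i=\log r_i-1$. By concavity of the logarithm, a user whom the plan assigns to NST $i$ contributes

$$\log\tilde r_i+\kappa_i\le(v_i+m_i+\kappa_i)+\frac{\tilde r_i}{r_i}.$$

Put $\tau_i=\tilde x_i/x_i$. The users assigned to NST $i$ hold at most $c\tilde x_i=r_in_i\tau_i$ resources in total. The plan's surplus in the cell is therefore at most $nG(v+m)+\sum_in_i\tau_i$.

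Let $N=\sum_iN_i$. Applying Lemma 2 and summing over the cells gives

$$\tilde T\le V+(e-1)(\Pi-N)+\frac N3+\sum_{i,j}n_i^{(j)}\tau_i^{(j)}.\tag{13}$$

To bound the last sum we use, as in [7], the inequality

$$\tfrac34\tau_i\le1+(1-d_ix_i)(\tau_i-1).\tag{14}$$

If $\tau_i\le1$, the right side is at least $\tau_i$. If $\tau_i>1$, then $d_ix_i\le x_i\le1/\tau_i$, so the right side is at least $\tau_i-1+1/\tau_i\ge\frac34\tau_i$. This proves (14).

Multiplying (14) by $n_i^{(j)}$, using (4) and summing, we obtain

$$\frac34\sum_{i,j}n_i^{(j)}\tau_i^{(j)}\le N+\sum_i\lambda_i\sum_j\big(W^{(j)}\tilde x_i^{(j)}-\omega_i^{(j)}\big).$$

The last term is nonpositive. In the share regime this follows from (5) and $\sum_j\omega_i^{(j)}=s_i$. In the leasing regime it follows from $\lambda_i=1$ and $\sum_i\tilde x_i^{(j)}\le1$.

Substituting in (13), and using $5/3<e-1$,

$$\tilde T\le V+(e-1)(\Pi-N)+\tfrac53N\le V+(e-1)\Pi.$$

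This is (6). If all cells are open, then $V\ge0$, so $\Pi\le T$ and $\tilde T\le(e-1)T$. ∎

### F. Proof of Proposition 5

We embed a smooth version of the monopolist's worst case, a truncated exponential demand, in a market with $S$ NSTs.

*The demand of NST 1.* Fix $L>3$. Choose a smooth function $\phi$ on $[0,1]$ with $\phi'<0$ and

$$\phi(\tfrac13-\tfrac1L)=L,\qquad\phi(\tfrac13)=1,\qquad\phi(\tfrac e3)=1-\tfrac1L,\qquad\phi(1)=0.$$

Choose $\nu>0$ with $\phi'\le-1/\nu$. Let $P$ solve $P'=P\phi(P)$ with $P(0)=1/3$. Then $P$ increases from 0 to 1 on $\mathbb R$, and approaches both limits exponentially fast. Put

$$H(u)=\int_{-\infty}^uP(\xi)\,d\xi=\int_0^{P(u)}\frac{dy}{\phi(y)}.$$

For $u\in[0,1]$ we have $P'\le P$. Hence $P\le e/3$ there, and so $P'\ge(1-1/L)P$. It follows that

$$H(0)\le\frac2L,\qquad H(1)\ge P(1)-P(0)\ge\frac{e^{1-1/L}-1}3.\tag{15}$$

*The taste distribution.* For $u\in\mathbb R^S$, define the convex function

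$$G_0(u)=\nu\log\Big(e^{H(u_1)/\nu}+\sum_{t\ge2}e^{u_t/\nu}\Big).$$

We use McFadden's theorem [16]. Let $\Gamma(y_0,\dots,y_S)\ge0$ be homogeneous of degree one and tend to infinity in each variable. Suppose that its derivatives in $k$ distinct variables are nonnegative for odd $k$ and nonpositive for even $k$. Then $\exp(-\Gamma(e^{-\zeta_0},\dots,e^{-\zeta_S}))$ is the distribution function of a random vector $\zeta$, and $\mathbb E\max_i(u_i+\zeta_i)$ equals $\log\Gamma(e^{u_0},\dots,e^{u_S})$ plus Euler's constant.

Take $\Gamma=y_0E+\sum_{t\ge2}y_t$, where $E=\exp\big(H(\nu\log(y_1/y_0))/\nu\big)$. The term $y_0E$ tends to $y_0$ as $y_1\to0$, and to a positive multiple of $y_1$ as $y_0\to0$. Its first derivatives are $E(1-P)>0$ and $y_0EP/y_1>0$. Its mixed derivative is

$$\frac{EP}{y_1}\big(1-P-\nu\phi(P)\big)\le0,$$

because $\phi(P)\ge(1-P)/\nu$. The theorem therefore applies, and $\zeta_0$ is standard Gumbel. Thus $G_0$ is the surplus function of the integrable tastes $\kappa_i^0=\nu(\zeta_i-\zeta_0)$. Ties have probability zero because $G_0$ is differentiable.

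The choice probabilities $D^0=\nabla G_0$ satisfy

$$\log D_1^0=\log P(u_1)+\frac{H(u_1)}\nu-\frac{G_0}\nu,\qquad\log D_t^0=\frac{u_t-G_0}\nu\quad(t\ge2).$$

These functions are concave, since $G_0$ is convex and $(\log P+H/\nu)'=\phi(P)+P/\nu$ is nonincreasing. Their derivatives in the own variable are

$$\Lambda^0_{11}=\phi(P)+\frac{P-D_1^0}\nu>0,\qquad\Lambda^0_{tt}=\frac{1-D_t^0}\nu>0.$$

So Assumption 1 holds.

*The equilibrium.* Take one open cell with $n=c=1$. Let $u^*=(0,-K,\dots,-K)$ and $\theta>0$. Use the tastes $\kappa=\theta(\kappa^0+u^*)-v^*$, where $v^*$ is chosen below. Then

$$G(v)=\theta\,G_0\big(u^*+(v-v^*)/\theta\big).$$

At $v=v^*$ we have $q=D^0(u^*)$ and $\Lambda=\Lambda^0(u^*)/\theta$. Hence the values of $q$, $\varepsilon$ and $d$ at that point do not depend on the choice of $v^*$.

Choose $W>0$ so that the numbers $x_i=q_i/(W+d_iq_i)$ sum to 1. This is possible because their sum exceeds 1 for small $W$ and tends to 0 for large $W$. Set

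$$p_i=1/\varepsilon_i,\qquad v_i^*=\log(x_i/q_i)-p_i.$$

Then (2) holds with $v=v^*$, and $Wx_i=q_i(1-d_ix_i)$. By Proposition 2, this is an equilibrium of the leasing regime with $\omega_i=Wx_i$. It is also an equilibrium of the share regime with $\omega_i=s_i=x_i$.

*The plan.* Keep the fractions $x$, which is admissible in both regimes. Assign each user to the NST that maximizes $v_i^*+p_i+\kappa_i$, provided that the maximum is positive. Since $\tilde r_i\ge x_i=q_ir_i$,

$$\tilde T\ge G(v^*+p)+\min_i\log q_i.$$

As $\theta\to\infty$, (9) gives $p_i/\theta\to\bar p_i:=1/\Lambda_{ii}^0(u^*)$. Using $G_0(u)\ge H(u_1)$, we obtain

$$\liminf_{\theta\to\infty}\frac{\tilde T}T\ge\frac{H(\bar p_1)}{G_0(u^*)+\sum_i\bar p_iq_i}.$$

As $K\to\infty$, we have $q_1\to1/3$, $\bar p_1\to1$ and $G_0(u^*)\to H(0)$. For $t\ge2$, we have $q_t\to0$ and $\bar p_t\to\nu$. The right side therefore tends to $H(1)/(H(0)+1/3)$. By (15), this is at least $(e^{1-1/L}-1)/(1+6/L)$, which tends to $e-1$ as $L\to\infty$. ∎

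### G. Proof of Proposition 6

Put $Z_i=\lambda_is_i/N_i$. Equation (4) and the share constraint give

$$Z_i\,\omega_i^{(j)}=b_i^{(j)}\big(1-d_i^{(j)}x_i^{(j)}\big),\qquad Z_i=\sum_j\frac{n_i^{(j)}}{N_i}\big(1-d_i^{(j)}x_i^{(j)}\big)\in[1-\bar d,1].\tag{16}$$

If all cells are covered, then $\bar d=0$ and $\omega=b$. This proves part 1.

For part 2, fix a cell. From (16), $Z_i\omega_i\le b_i$ and $\omega_t\le b_t/(1-\bar d)$. Hence

$$\frac{b_i}{x_i}=Z_iW+d_ib_i\le(1+\bar d)\,b_i+\sum_{t\ne i}\frac{b_t}{1-\bar d}\le\frac{\sum_tb_t}{1-\bar d},$$

which is $x_i\ge(1-\bar d)\hat x_i$.

Next, let $b^{(j)}=\sum_tb_t^{(j)}$. Then

$$U(\hat x)-U(x)=\sum_{i,j}b_i^{(j)}\log\frac{b_i^{(j)}}{\omega_i^{(j)}}-\sum_jb^{(j)}\log\frac{b^{(j)}}{W^{(j)}}.$$

The second sum is a relative entropy between probability vectors, so it is nonnegative.

By (16), the first sum equals $\sum_is_i\big(\log\mathbb Ee^{X_i}-\mathbb EX_i\big)$, where $X_i$ takes the value $\log(1-d_i^{(j)}x_i^{(j)})$ with probability $n_i^{(j)}/N_i$. Hoeffding's lemma states that $\log\mathbb Ee^X-\mathbb EX\le\ell^2/8$ when $X$ lies in an interval of length $\ell$. Taking $\ell=-\log(1-\bar d)$ completes the proof. ∎

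### H. Proof of Proposition 7

At any equilibrium, (3), (4) and Proposition 6 give

$$p_i^{(j)}=\frac1{\beta\big(1-q_i^{(j)}\big)},\qquad\omega_i^{(j)}=\frac{s_in_i^{(j)}}{N_i},\qquad r_i^{(j)}=\frac{c^{(j)}s_i}{W^{(j)}N_i}.\tag{17}$$

Substituting in (1) shows that, in each cell, the quantity

$$\frac1\alpha\log q_i^{(j)}+\frac1{\beta\big(1-q_i^{(j)}\big)}-a_i^{(j)}+\log\frac{N_i}{s_i}$$

does not depend on $i$. These are the first-order conditions for minimizing $\Psi$, which is strictly convex. So $q$ is its unique minimizer, and (17) determines the prices and the weights. Existence follows from Proposition 3.

Suppose now that the $a_i^{(j)}$ do not depend on $j$. Replace every $q^{(j)}$ by the average of these vectors, weighted by $n^{(j)}$. This preserves each $N_i$ and, by convexity, does not increase $\Psi$. The minimizer is therefore the same in all cells, and the last claim follows from (17). ∎

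### I. Proof of Proposition 8

Let $n^{(j)}=c^{(j)}=1$ and $s_i=1/3$. For small $\delta>0$, prescribe

$$q^{(1)}=(1-2\delta,\ \delta,\ \delta),\qquad q^{(2)}=(\tfrac12,\ \tfrac12-\delta,\ \delta).$$

Let NST $i$ divide its share in proportion to $q_i^{(j)}(1-q_i^{(j)})$. Define $v$ by the second equation of (2), and set $a_i^{(j)}=\alpha^{-1}\log q_i^{(j)}-v_i^{(j)}$. The prescribed subscriptions then solve (2).

With frozen prices, (11) still holds for deviations in the weights. By (3), its slope is $\beta q_i^{(j)}(1-q_i^{(j)})/\omega_i^{(j)}$, which is the same in both cells. The weights therefore form an equilibrium, and $\Pi=2$.

We have $\omega_1^{(1)}\le8\delta/3$ and $\omega_3^{(1)}=1/6$, so $x_1^{(1)}\le16\delta$. Static slicing with unchanged subscriptions raises the social surplus by

$$\sum_{i,j}q_i^{(j)}\log\frac1{3x_i^{(j)}}\ge(1-2\delta)\log\frac1{16\delta}-2\log3.$$

Likewise, it raises $U$ by at least $b_1^{(1)}\log\frac1{16\delta}-\log3$, where $b_1^{(1)}\to2/9$. Both quantities tend to infinity as $\delta\to0$. ∎
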